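# ON THE NON-CONVERGENCE OF THE NORMALIZED FACTORS IN THE ALS ALGORITHM FOR PARAFAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights computed by the alternating least squares (ALS) algorithm for the PARAFAC model can grow without bound. Chen and Saad asked whether the factors, scaled to unit length, nevertheless converge. We show that the differences between consecutive normalized factors tend to zero whenever the algorithm is well defined and its residual falls below the infimum for one term fewer. We then show that the normalized factors can still fail to converge, even up to signs and permutations, on a nonempty open set of tensors and initial guesses. The examples are six-term approximations of real $3\times3\times d$ tensors, $d\ge6$. Each of these tensors has an optimal approximation, and the fitted tensors converge to a nonoptimal limit. Meanwhile, three of the normalized factors revolve forever, through an angle that grows like the logarithm of the number of iterations.

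**Key words.** multilinear algebra, low rank approximation, PARAFAC, alternating least squares, diverging components

**AMS subject classifications.** 15A69, 65F99, 65K10

## 1. Introduction.

The CANDECOMP/PARAFAC model approximates a tensor by a sum of $r$ weighted outer products of unit vectors, and it is usually fitted by alternating least squares (ALS). In data analysis the unit vectors are the quantities that are interpreted, so their convergence matters. An optimal approximation need not exist [5], and in that case a minimizing sequence has unbounded weights [8]. This does not settle the behavior of the unit vectors, which stay in a compact set.

Several convergence results are available. For $r=1$, the factors converge for generic tensors [15], and in fact for all tensors [14]. Chen and Saad [3] introduced an alternating algorithm for the model with orthogonal side-matrices. Under orthogonality constraints, convergence has since been proved for generic tensors when one side-matrix is constrained [16], and for all tensors after small modifications of the algorithm [6, 18]. For the unconstrained model with $r\ge2$, the known results assume a nondegenerate local minimizer nearby [13], or impose conditions such as boundedness and uniform conditioning on the iterates [7, 17]. These assumptions exclude diverging weights.

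Chen and Saad considered the unconstrained model in the appendix of [3]. They monitored the differences between consecutive normalized side-matrices in a slowly progressing run, and examined the conjecture that these differences have nonzero limits. The experiment was inconclusive. The limits of diverging terms have been described in [10, 12], and the dynamics of slow progress has been studied in [9]. Powell [11] showed that coordinate descent can cycle for specially designed objective functions. We are not aware of an earlier open set of tensors and initial guesses on which the normalized factors of unconstrained ALS are proved not to converge.

This paper establishes two results.

1. For any order and any $r$, the differences between consecutive normalized side-matrices are square summable, provided that ALS is well defined and its residual falls below the infimum for $r-1$ terms (Proposition 2.1). The conjecture examined in [3] is false for every such run.

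2. This conclusion cannot be strengthened to convergence, even for generic tensors and generic initial guesses. For $r=6$ and dimensions $3\times3\times d$ with $d\ge6$, the normalized factors fail to converge on a nonempty open set (Theorem 2.2). Hence the generic convergence theorems of [15, 16] do not extend to unconstrained ALS at arbitrary rank.

The construction is geometric. In these dimensions the terms of a decomposition correspond to six points on a curve, a known feature of unbalanced formats [2]. We place three of the points on a small oval of the curve, and choose the data so that the residual decreases when the oval shrinks. The sum of these three terms then approaches a tensor of border rank three, of a type classified in [1]. We compute the motion of the inscribed triangle under ALS and find that it turns as it shrinks.

## 2. The ALS algorithm.

All tensors are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.

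**2.1. Steps and iterations.** The current approximation of an order-$N$ tensor $\mathcal A$ is

$$\mathcal T=\sum_{i=1}^r\lambda_i\,u_i^{(1)}\otimes\cdots\otimes u_i^{(N)},\qquad \lambda_i>0,\quad\|u_i^{(n)}\|=1,$$

and the normalized side-matrices are $U^{(n)}=[u_1^{(n)},\dots,u_r^{(n)}]$. *Step $n$* minimizes $\|\mathcal A-\mathcal T\|$ over the vectors $\lambda_iu_i^{(n)}$, with the other modes fixed, and splits the results into lengths and unit vectors. An *iteration* consists of steps $1,\dots,N$. Iterations are indexed by $p$. The algorithm is *well defined* if every least squares problem has a unique solution and that solution has no zero column.

Let $L_n$ be the linear space of tensors over which step $n$ minimizes, and let $P_n$ be the orthogonal projector onto it. The step is

$$\mathcal T\leftarrow\mathcal T+\mathcal V,\qquad\mathcal V=P_n(\mathcal A-\mathcal T).\tag{2.1}$$

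It lowers $\|\mathcal A-\mathcal T\|^2$ by $\|\mathcal V\|^2$, which gives the standard fact that the increments $\mathcal V$ are square summable. Moving positive scalars among the factors of a term affects neither (2.1) nor the matrices $U^{(n)}$.

**2.2. Consecutive differences.** Square summability passes to the normalized factors under a mild condition.

PROPOSITION 2.1. *Suppose that ALS is well defined and that some iterate satisfies*

$$\|\mathcal A-\mathcal T\|<\inf\{\|\mathcal A-\mathcal B\|:\operatorname{rank}\mathcal B\le r-1\}.\tag{2.2}$$

*Then $\sum_p\|U^{(n)}_{(p)}-U^{(n)}_{(p-1)}\|^2<\infty$ for every $n$.*

*Proof.* Let $\delta>0$ be the difference between the two sides of (2.2). Every later $\mathcal T$ has distance at least $\delta$ from the tensors of rank at most $r-1$.

Consider step 1, the other steps being alike. Write $\mathcal T=\sum_i z_i\otimes m_i$, where $z_i=\lambda_iu_i^{(1)}$. Let $m_i'$ be the component of $m_i$ orthogonal to the span of the other $m_j$. The tensor $\mathcal T-z_i\otimes m_i'$ has rank at most $r-1$, so $\|z_i\|\|m_i'\|\ge\delta$. The increment $\mathcal V=\sum_j\Delta z_j\otimes m_j$ satisfies $\|\mathcal V\|\ge\|\Delta z_i\|\|m_i'\|$. Thus $u_i^{(1)}$ moves by at most $2\|\Delta z_i\|/\|z_i\|\le2\|\mathcal V\|/\delta$. □

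**2.3. Failure of convergence.** The rest of the paper proves the following theorem.

THEOREM 2.2. *Let $d\ge6$ and $r=6$. There is a nonempty open set of pairs, each consisting of a tensor $\mathcal A\in\mathbb R^{3\times3\times d}$ and an initial guess, for which ALS is well defined, (2.2) holds, and the following statements are true as $p\to\infty$.*

(i) *The tensor $\mathcal A$ has an optimal rank-6 approximation. There is a nonoptimal tensor $\mathcal T_\infty$ with $\|\mathcal T_{(p)}-\mathcal T_\infty\|=O(1/p)$.*

(ii) *For all $n$, $\|U^{(n)}_{(p)}-U^{(n)}_{(p-1)}\|=O(1/p)$. Three weights are of exact order $\sqrt p$, and the other three are of exact order $1$.*

(iii) *For each of the three diverging terms, the projection of $u_i^{(3)}$ onto a fixed plane has length at least $1/2$. Its accumulated polar angle lies between two positive multiples of $\log p$.*

*In particular, $U^{(3)}_{(p)}$ does not converge, however its columns are permuted or their signs are changed at each iteration.*

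## 3. The construction.

A vector in $\mathbb R^3$ is written as a pair in $\mathbb R\times\mathbb R^2$, and $e_0=(1,0)$. Let $R_\varphi$ be the rotation of the plane through the angle $\varphi$, and put

$$J=R_{\pi/2},\qquad Q=\operatorname{diag}(1,2),\qquad\omega_j=(\cos(2\pi j/3),\ \sin(2\pi j/3))^T.$$

Until Section 5.4, the constants in $O(\cdot)$ depend only on $d$.

**3.1. A space of matrices.** Define the $3\times3$ matrices

$$m_0=e_0\otimes e_0,\qquad m(x)=(0,x)\otimes e_0+e_0\otimes(0,Qx),$$

$$m_j=(1,2\omega_j)\otimes(0,QJ\omega_j),\qquad j=3,4,5.$$

Let $m_l=m(e_l)$ for $l=1,2$, where $e_1,e_2$ are the coordinate vectors of $\mathbb R^2$. The matrices $m_0,\dots,m_5$ are independent, because the lower right blocks of $m_3,m_4,m_5$ are independent. Denote their span by $S$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\alpha*\beta$ be the conjugate of the complex product. For $a=(\alpha_0,\alpha)$ and $b=(\beta_0,Q\beta)$, set

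$$f_0(a\otimes b)=\alpha^T\beta,\qquad f(a\otimes b)=\alpha_0\beta-\beta_0\alpha+\tfrac12\,\alpha*\beta\in\mathbb R^2.\tag{3.1}$$

These formulas define three independent linear functionals on $\mathbb R^{3\times3}$. They vanish on every $m_l$, since $\omega_j*J\omega_j=-J\omega_j$. Hence $S$ is their common kernel.

LEMMA 3.1. *Let $j\in\{3,4,5\}$, and normalize pairs $(a,b)$ near the factors of $m_j$ by $\alpha_0=1$ and $\beta^TJ\omega_j=1$. The pairs with $a\otimes b\in S$ form an analytic curve, parametrized by $s_j=\alpha^TJ\omega_j/2$. At $s_j=0$ its tangent is*

$$\dot a=(0,2J\omega_j),\qquad\dot b=(-\tfrac32,-Q\omega_j).$$

*With subscripts $j\pm1$ taken cyclically in $\{3,4,5\}$, the derivative of $a\otimes b$ is*

$$\dot m_j=-\tfrac32m_0-3m(\omega_j)-\tfrac2{\sqrt3}(m_{j+1}-m_{j-1}).\tag{3.2}$$

*Moreover, every six-dimensional space close to $S$ is spanned by six rank-1 matrices.*

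*Proof.* Varying $\beta_0$ and $\alpha_0$ changes $(f_0,f)$ at the rates $(0,-2\omega_j)$ and $(0,J\omega_j)$. Varying $\beta$ in the direction $\omega_j$ changes $f_0$ at the rate $2$. The differential therefore has rank three, and the normalized solutions form a curve.

Substituting $\omega_{j\pm1}=-\frac12\omega_j\pm\frac{\sqrt3}2J\omega_j$ shows that $\dot a\otimes b+a\otimes\dot b$ equals the right-hand side of (3.2). The stated direction is thus tangent to the curve. It preserves the normalization and has $\dot s_j=1$.

By (3.2), the six matrices $m_j,\dot m_j$ span $S$. Hence two suitably close points on each of the three curves also span $S$. By the implicit function theorem, these six points persist when $S$ is perturbed. □

**3.2. Coordinates for three colliding terms.** Consider the centered triangle

$$x_i=\varepsilon(I+W)R_\varphi\,\omega_i\quad(i=1,2,3),\qquad W=\begin{bmatrix}w_1&w_2\\w_2&-w_1\end{bmatrix},\tag{3.3}$$

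where $\varepsilon>0$ and $W$ are small. By the polar decomposition, the size $\varepsilon$, the shape $W$ and the angle $\varphi$ are local analytic coordinates for such triangles.

Let $Y=(a_l,b_l,c_l)_{l=0}^5$, with $a_l,b_l\in\mathbb R^3$ and $c_l\in\mathbb R^d$. Put $a(x)=a_0+[a_1,a_2]x$, $b(x)=b_0+[b_1,b_2]x$, and

$$z_i=\tfrac13c_0+\tfrac2{3\varepsilon}[c_1,c_2](I+W)^{-1}R_\varphi\,\omega_i.\tag{3.4}$$

Then $\sum_iz_i=c_0$ and $\sum_iz_ix_i^T=[c_1,c_2]$. The parameters $Y$ and the triangle represent the six-term decomposition

$$\mathcal T=\sum_{i=1}^3a(x_i)\otimes b(x_i)\otimes z_i+\sum_{j=3}^5a_j\otimes b_j\otimes c_j.\tag{3.5}$$

For a fixed triangle, the factors in each mode are invertible linear functions of the corresponding part of $Y$. The three ALS steps therefore minimize over the $a_l$, the $b_l$ and the $c_l$, respectively.

On the vertices, each of the three quadratic monomials in $x$ agrees with a unique affine function. Let $\mu\in\mathbb R^9$ collect the coefficients of these functions. By scaling, $\mu=O(\varepsilon)$. We *reduce* a product of affine functions by replacing its quadratic monomials in this way. Reducing $a(x)\otimes b(x)$ in (3.5) gives $\mathcal T=F(Y,\mu)$, where $F$ is a polynomial and

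$$F(Y,0)=a_0\otimes b_0\otimes c_0+\sum_{l=1}^2(a_l\otimes b_0+a_0\otimes b_l)\otimes c_l+\sum_{j=3}^5a_j\otimes b_j\otimes c_j.\tag{3.6}$$

We call $Y$ *standard* if $a(x)=(1,\alpha_c+x)$ for some $\alpha_c\in\mathbb R^2$, the first entry of $b(x)$ is $1$, and the pairs $(a_j,b_j)$ are normalized as in Lemma 3.1. The standard parameters form an affine space of dimension $6d+20$. The formula in Lemma 3.1 defines $s=(s_3,s_4,s_5)$ on this space.

For a small number $\kappa$, let $c_0^\kappa,\dots,c_5^\kappa$ be the columns of

$$\operatorname{diag}(6,H,I_3)^{1/2},\qquad H=\begin{bmatrix}2&\kappa\\\kappa&1\end{bmatrix},$$

padded with zeros to length $d$. Define $\mathcal T^\kappa=\sum_{l=0}^5m_l\otimes c_l^\kappa$.

For small $s$, define a standard $Y(\kappa,s)$ as follows. Take $a(x)=(1,x)$ and $b(x)=(1,Qx)$. Take $(a_j,b_j)$ at position $s_j$ on the curve of Lemma 3.1. Finally, determine the $c_l$ from $F(Y,0)=\mathcal T^\kappa$. We call $(Y,\mu)=(Y(\kappa,s),0)$ a *reference point*.

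Only the part $\sum_{j\ge3}m_j\otimes c_j^\kappa$ has to be expanded in a new basis of $S$. Hence every $c_l-c_l^\kappa$ is $O(\|s\|)$ and lies in the span of $c_3^\kappa,c_4^\kappa,c_5^\kappa$. The Gram matrix of $c_0,c_1,c_2$ is therefore $\operatorname{diag}(6,H)+O(\|s\|^2)$, and (3.2) gives

$$c_0^Tc_j=\tfrac32s_j+O(\|s\|^2),\qquad[c_1,c_2]^Tc_j=3s_j\omega_j+O(\|s\|^2),\qquad j=3,4,5.\tag{3.7}$$

From now on, $(Y,\mu)$ lies in a sufficiently small fixed neighborhood of $(Y(0,0),0)$. At that point both the $c_l$ and the $m_l$ are independent. By (3.6), $F$ is then an injective linear function of each of the three parts of $Y$. Consequently, throughout the neighborhood:

- the least squares problems have unique solutions;
- the projectors $P_n$ are analytic in $(Y,\mu)$;
- a small increment $\mathcal V\in L_n$ changes $Y$ by $O(\|\mathcal V\|)$.

After a step we restore the standard form by the next lemma.

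LEMMA 3.2. *After positive rescalings within its terms, the decomposition (3.5) is represented by a standard $Y'$ and the triangle $x_i'=\Xi x_i$. Both $Y'$ and the $2\times2$ matrix $\Xi$ are analytic functions of $(Y,\mu)$, including at $\mu=0$. If $Y$ is standard, then $Y'=Y$ and $\Xi=I$.*

*Proof.* Divide $a(x)$ and $b(x)$ by their first entries, using the reduced product. Each division is a linear system whose matrix is close to $I$ and polynomial in $(Y,\mu)$. The first quotient has the form $(1,\alpha_c+\Xi x)$, which defines $\Xi$. Now substitute $x=\Xi^{-1}x'$.

To compensate for the divisions, multiply $z_i$ by the first entries of $a(x_i)$ and $b(x_i)$. By reduction, the new sums $\sum z_i$ and $\sum z_ix_i'^T$ are polynomial in $Y$, $\mu$ and $\Xi$. The last three terms require only ordinary rescaling. □

Only step 1 changes $\alpha_c$, the triangle, or $s$. For a standard $Y$ and $\mathcal V\in L_1$, let $\xi(\mathcal V)\in\mathbb R^{2\times2}$ and $\sigma(\mathcal V)\in\mathbb R^3$ be the derivatives of $\Xi$ and $s$ along the increment $t\mathcal V$ at $t=0$.

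**3.3. Increments that cancel.** The slow motion of ALS takes place in the space

$$\mathbb K=\{(\mathcal V_1,\mathcal V_2)\in L_1\times L_2:\ \mathcal V_1+\mathcal V_2\in L_3\}.$$

At a reference point, define for $\xi\in\mathbb R^{2\times2}$

$$\mathcal D_1(\xi)=\sum_{l=1}^2(0,\xi e_l)\otimes e_0\otimes c_l,\qquad\mathcal D_2(\xi)=\sum_{l=1}^2e_0\otimes(0,Q\xi e_l)\otimes c_l,$$

and put

$$\mathcal C=m_0\otimes c_0+\mathcal D_1(I)+\mathcal D_2(I),\qquad Z=\operatorname{span}\{\mathcal C,\ m_0\otimes c_1,\ m_0\otimes c_2\}.$$

LEMMA 3.3. *At a reference point, $\mathbb K=\mathbb K_0\oplus\mathbb K_3\oplus\mathbb K_4\oplus\mathbb K_5$, where*

$$\mathbb K_0=\{(\mathcal D_1(\xi)+\mathcal Z_1,\ \mathcal D_2(\xi)+\mathcal Z_2):\ \xi\in\mathbb R^{2\times2},\ \mathcal Z_1,\mathcal Z_2\in Z\},$$

$$\mathbb K_j=\{(\dot a\otimes b_j\otimes c_j,\ a_j\otimes\dot b\otimes c_j):\ \dot a\otimes b_j+a_j\otimes\dot b\in S\}.$$

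*The dimensions are $10,3,3,3$. On $\mathbb K$, the derivative of $\alpha_c$ vanishes, and $\xi(\mathcal V_1)$ is the matrix $\xi$ of the $\mathbb K_0$ component.*

*Proof.* We have $L_3=S\otimes\mathbb R^d$, and the $c_l$ are independent. A pair therefore belongs to $\mathbb K$ exactly when the coefficient of every $c_l$ in $\mathcal V_1+\mathcal V_2$ lies in $S$. For $j\ge3$ this condition defines $\mathbb K_j$, which has dimension three by Lemma 3.1.

Consider the first three terms. The variations obtained as reduced products of $a(x)$ with scalar affine functions produce exactly the tensors in $Z$. They change neither $\alpha_c$ nor $\Xi$. The same holds for $b(x)$. After subtracting such variations, we may write

$$\dot a(x)=(0,y+\xi x),\qquad\dot b(x)=(0,Q(y'+\xi'x)).$$

Applying $f$ to the coefficient of $c_0$ gives $y'=y$. Applying $f_0$ to the coefficients of $c_1,c_2$ gives $2y=0$. Applying $f$ to them then gives $\xi'=\xi$. These conditions are also sufficient. □

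It follows that

$$\dim(L_1+L_2+L_3)=18+18+6d-19=6d+17.\tag{3.8}$$

The proof also shows that a standard variation which preserves $F(Y,0)$ and $s$ to first order must vanish. Thus $Y\mapsto(F(Y,0),s)$ is an immersion at $Y(0,0)$. For a nearby standard $Y$ with coordinates $s$, this gives

$$\|Y-Y(\kappa,s)\|=O(\|F(Y,0)-\mathcal T^\kappa\|).\tag{3.9}$$

**3.4. The size of the oval.** Let $M$ be the manifold of tensors near $\mathcal T^0$ whose mode-3 unfolding has rank six. Its dimension is $6d+18$. It contains the tensors $F(Y,\mu)$, and each $L_n$ is tangent to it. For $\mathcal T\in M$, let $S(\mathcal T)$ be the span of its $d$ slices of size $3\times3$. In a six-term decomposition of $\mathcal T$, the products of the first two factors form a basis of $S(\mathcal T)$.

Let $f_0^{\mathcal T}$ and $f^{\mathcal T}$ be the functionals that vanish on $S(\mathcal T)$ and agree with (3.1) on $S^\perp$. Near the origin, the equation $f^{\mathcal T}((1,\alpha)\otimes(1,Q\beta))=0$ determines $\beta$ analytically from $\alpha$ and $\mathcal T$. With this $\beta$, define

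$$\psi(\alpha;\mathcal T)=f_0^{\mathcal T}((1,\alpha)\otimes(1,Q\beta)).$$

When $S(\mathcal T)=S$, we have $\beta=\alpha+O(\|\alpha\|^2)$, and hence

$$\psi(\alpha;\mathcal T)=\|\alpha\|^2+O(\|\alpha\|^3).\tag{3.10}$$

Therefore, for $\mathcal T\in M$, the function $\psi(\cdot\,;\mathcal T)$ has a unique minimizer $\alpha_*$ near the origin, and

$$\tau(\mathcal T)=-\psi(\alpha_*;\mathcal T)$$

is analytic. Locally, the zero set of $\psi$ is an oval if $\tau>0$, and it is empty if $\tau<0$.

Let $\mathcal N$ be the gradient of $\tau$ on $M$. It does not vanish, since replacing $f_0$ by $f_0-t\langle m_0,\cdot\rangle$ in the equations of $S$ gives $\tau=t$. Let $\Pi_{\mathcal T}$ be the orthogonal projector onto the tangent space of the level set of $\tau$ through $\mathcal T$.

LEMMA 3.4. *Let $\mathcal T$ be given by (3.5) with a standard $Y$, and let $\delta$ be the distance between the orthogonal projectors onto $S(\mathcal T)$ and $S$. Then $\tau(\mathcal T)=O(\varepsilon^2)$. For $\mathcal V\in L_n$,*

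$$\langle\mathcal N,\mathcal V\rangle=\tfrac{\varepsilon^2}4\operatorname{tr}\big((I+3W)\Psi_n(\mathcal V)\big)+O\big(\varepsilon^2(\varepsilon+\delta+\|W\|^2)\|\mathcal V\|\big),\tag{3.11}$$

*where $\Psi_n$ is linear and $\Psi_nP_n$ is analytic in $(Y,\mu)$. At a reference point, if $\mathcal V_n\in L_n$ and $\mathcal V_1+\mathcal V_2+\mathcal V_3=0$, then*

$$\sum_{n=1}^3\Psi_n(\mathcal V_n)=2\big(\xi(\mathcal V_1)+\xi(\mathcal V_1)^T\big).\tag{3.12}$$

*Proof.* The function $\psi(\alpha_c+x;\mathcal T)$ vanishes at the three vertices. The triangle is nearly equilateral, so the gradient of this function at $x=0$ is $O(\varepsilon)$. Its Hessian is close to $2I$. Hence $x_*=\alpha_*-\alpha_c$ is $O(\varepsilon)$, and $\tau=O(\varepsilon^2)$. Taylor's formula gives

$$\|x_i-x_*\|^2=\tau+O(\varepsilon^2(\varepsilon+\delta)).\tag{3.13}$$

Let $\nu_i$ be the barycentric coordinates of $x_*$, and put $y_i=R_\varphi\omega_i$ and $\theta=\varepsilon+\delta+\|W\|^2$. Subtracting from (3.13) its average over $i$ gives $y_i^Tx_*/\varepsilon=y_i^TWy_i+O(\theta)$. Consequently,

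$$\nu_i=\tfrac13+\tfrac23y_i^TWy_i+O(\theta).$$

Since $\sum_iy_iy_i^T=\frac32I$ and $\sum_i(y_i^TWy_i)y_iy_i^T=\frac34W$, we obtain

$$\Sigma:=\sum_i\nu_i(x_i-x_*)(x_i-x_*)^T=\tfrac{\varepsilon^2}2\big(I+3W+O(\theta)\big).\tag{3.14}$$

Now apply the increment $t\mathcal V$ and restore the standard form, obtaining $\alpha_c(t)$ and $\Xi(t)$. Define

$$\chi(x)=\frac{d}{dt}\Big|_{t=0}\psi(\alpha_c(t)+\Xi(t)x;\ \mathcal T+t\mathcal V),\qquad\Psi_n(\mathcal V)=\nabla^2\chi(0).$$

By Lemma 3.2, this definition is linear in $\mathcal V$ and analytic in $(Y,\mu)$.

The vertices remain zeros of $\psi$ for all small $t$, so $\chi(x_i)=0$. The gradient of $\psi$ vanishes at $\alpha_*$, so $\chi(x_*)=-\langle\mathcal N,\mathcal V\rangle$. Expanding about $x_*$ yields

$$0=\sum_i\nu_i\chi(x_i)=-\langle\mathcal N,\mathcal V\rangle+\tfrac12\operatorname{tr}(\Sigma\,\Psi_n(\mathcal V))+O(\varepsilon^3\|\mathcal V\|).$$

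Together with (3.14), this proves (3.11).

For (3.12), add the three functions $\chi$. The variations of $\mathcal T$ cancel, and the variation of $\alpha_c$ vanishes by Lemma 3.3. By (3.10), the sum is $2x^T\xi(\mathcal V_1)x+O(\|x\|^3)$. □

Letting $\varepsilon\to0$ in (3.11) shows that $L_n\perp\mathcal N$ at a reference point. By the dimension count (3.8),

$$L_1+L_2+L_3=\operatorname{range}\Pi_{\mathcal T^\kappa}\quad\text{at every reference point.}\tag{3.15}$$

## 4. A model iteration and its drift.

This section studies an affine iteration with frozen coefficients. It is a block Gauss–Seidel method for a singular, inconsistent system. The iterates of such methods are known to drift along the null space [4]. Here we compute the drift explicitly.

**4.1. The fixed point.** Fix a reference point and a shape $W$. Define $\mathcal G_n\in L_n$ by

$$\langle\mathcal G_n,\mathcal V\rangle=\tfrac14\operatorname{tr}((I+3W)\Psi_n(\mathcal V))\qquad\text{for all }\mathcal V\in L_n.$$

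The model iteration acts on $\mathcal X\in L_1+L_2+L_3$ by

$$\mathcal V_n=P_n\mathcal X-\mathcal G_n,\qquad\mathcal X\leftarrow\mathcal X-\mathcal V_n,\qquad n=1,2,3.\tag{4.1}$$

Its linear part is $(I-P_3)(I-P_2)(I-P_1)$. A tensor whose norm is preserved by this product is orthogonal to every $L_n$. The iteration is therefore a strict contraction. By (3.15) and continuity, its contraction factor is at most some $\rho<1$ for all small $\kappa$ and $s$. Its fixed point $\mathcal X^*(\kappa,s,W)$ is analytic in its arguments.

At the fixed point, the increments satisfy $\mathcal V_1^*+\mathcal V_2^*+\mathcal V_3^*=0$, so $(\mathcal V_1^*,\mathcal V_2^*)\in\mathbb K$. Let $(\mathcal V_1',\mathcal V_2')\in\mathbb K$ be arbitrary, and put $\mathcal V_3'=-\mathcal V_1'-\mathcal V_2'$. Take the inner product of the $n$th equation in (4.1) with $\mathcal V_n'$, and sum over $n$. By (3.12),

$$\langle\mathcal V_1',\mathcal V_1^*\rangle+\langle\mathcal V_2',\mathcal V_1^*+\mathcal V_2^*\rangle=-\operatorname{tr}\big((I+3W)\,\xi(\mathcal V_1')\big).\tag{4.2}$$

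When the two pairs coincide, the left-hand side is at least $\frac12(\|\mathcal V_1^*\|^2+\|\mathcal V_2^*\|^2)$. Hence (4.2) is a uniformly nonsingular linear system on $\mathbb K$.

**4.2. Solution of the drift equation.** The next lemma contains the source of the rotation.

LEMMA 4.1. *There are constants $\gamma_3,\gamma_4,\gamma_5>0$ such that, for small $\kappa>0$ and $\|s\|,\|W\|\le\kappa$,*

$$\xi(\mathcal V_1^*)=-\frac5{12}I+\begin{bmatrix}-\frac{35}{44}w_1&\frac14(\kappa-6w_2)\\[3pt]\frac1{10}(\kappa-3w_2)&\frac{25}{44}w_1\end{bmatrix}+O(\kappa^2),\tag{4.3}$$

$$\sigma_j(\mathcal V_1^*)=-\gamma_js_j+O(\kappa^2),\qquad j=3,4,5.\tag{4.4}$$

*Proof.* Split (4.2) into blocks according to Lemma 3.3. The off-diagonal blocks are $O(\|s\|)$, because the corresponding vectors $c_l$ are orthogonal when $s=0$. The right-hand side vanishes on $\mathbb K_3,\mathbb K_4,\mathbb K_5$. The components of the solution in these three spaces are therefore $O(\kappa)$.

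Up to an error $O(\kappa^2)$, the $\mathbb K_0$ component can thus be computed from its own block, with $\operatorname{diag}(6,H)$ as the Gram matrix of $c_0,c_1,c_2$. Testing with $(\mathcal Z,0)$ and $(0,\mathcal Z)$, $\mathcal Z\in Z$, shows that both members of this component are orthogonal to $Z$. Since $\|\mathcal C\|^2=6+3+6=15$, they are

$$\mathcal D_1(\xi)-\tfrac{\ell_1}{15}\mathcal C\quad\text{and}\quad\mathcal D_2(\xi)-\tfrac{\ell_2}{15}\mathcal C,\qquad\ell_1=\operatorname{tr}(\xi^TH),\quad\ell_2=\operatorname{tr}(\xi^TQ^2H).\tag{4.5}$$

Testing with $(\mathcal D_1(\xi'),\mathcal D_2(\xi'))$ for all $\xi'$ gives

$$\Big[(I+Q^2)\xi-\tfrac1{15}\big(\ell_1I+(\ell_1+\ell_2)Q^2\big)\Big]H=-(I+3W).$$

For $\kappa=0$ and $W=0$ the solution is $\xi=-\frac5{12}I$. Up to errors $O(\kappa^2)$, the four scalar equations are therefore

$$16\xi_{11}-4\xi_{22}=-5-15w_1,\qquad-6\xi_{11}+18\xi_{22}=-5+15w_1,$$

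$$2\xi_{12}-\tfrac12\kappa=-3w_2,\qquad10\xi_{21}-\kappa=-3w_2.$$

Solving them gives (4.3).

Now fix $j\in\{3,4,5\}$. Let $q_j$ be the component of $Q\omega_j$ orthogonal to $QJ\omega_j$. Take as test pair the element of $\mathbb K_j$ with $\dot a\perp a_j$, $\dot b\perp b_j$ and $\sigma_j=1$. By Lemma 3.1,

$$\dot a=(0,2J\omega_j)+O(\kappa),\qquad\dot b=(-\tfrac32,-q_j)+O(\kappa).$$

The members $\mathcal V_1',\mathcal V_2'$ of this pair are orthogonal to each other and to $a_j\otimes b_j\otimes c_j$. Hence the $\mathbb K_j$ component of the solution contributes

$$\sigma_j(\mathcal V_1^*)\,(\|\mathcal V_1'\|^2+\|\mathcal V_2'\|^2)$$

to the left-hand side of (4.2). The other two of the components in $\mathbb K_3,\mathbb K_4,\mathbb K_5$ contribute $O(\kappa^2)$.

It remains to find the contribution of (4.5). The slices of these two tensors are supported in the first row and column, where $\dot a\otimes b_j$ is $O(\kappa)$. By (3.7), the term with $\mathcal V_1'$ is $O(\kappa^2)$.

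For $\xi=-\frac5{12}I$, the sum of the two tensors (4.5) is

$$\tfrac14m_0\otimes c_0-\tfrac16(m_1\otimes c_1+m_2\otimes c_2).$$

By (3.7), the term with $\mathcal V_2'$ therefore equals, up to $O(\kappa^2)$,

$$s_j\Big\langle(1,2\omega_j)\otimes(-\tfrac32,-q_j),\ \tfrac38m_0-\tfrac12m(\omega_j)\Big\rangle=s_j\Big(\tfrac{15}{16}+\tfrac12\|q_j\|^2\Big).$$

The contributions sum to zero, and the last coefficient is positive. This proves (4.4). □

The traceless symmetric part of (4.3) changes the shape of the triangle, and the skew-symmetric part turns it. To first order, the former vanishes at $w_1=0$, $w_2=7\kappa/36$. At that shape,

$$\xi(\mathcal V_1^*)=-\tfrac5{12}I+\tfrac\kappa{24}J+O(\kappa^2).$$

A triangle of steady shape therefore turns while it shrinks.

## 5. Non-convergence analysis.

We now show that ALS follows the model for all time. Throughout, $\kappa>0$ is fixed and sufficiently small.

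**5.1. The tensors and the initial guesses.** Consider the tensors

$$\mathcal A=\mathcal T_\infty-\eta_0\,\mathcal N(\mathcal T_\infty)+\mathcal R,\tag{5.1}$$

where $\mathcal T_\infty\in M$, $\tau(\mathcal T_\infty)=0$, the tensor $\mathcal R$ is normal to $M$ at $\mathcal T_\infty$, and

$$\|\mathcal T_\infty-\mathcal T^\kappa\|<\kappa^2,\qquad0<\eta_0<\kappa^2,\qquad\|\mathcal R\|<\kappa^2.$$

By the tubular neighborhood theorem for the manifold $\{\tau=0\}$, these tensors form a nonempty open set. Both $\mathcal T_\infty$ and $\eta_0$ depend continuously on $\mathcal A$.

For $\mathcal T\in M$, write

$$\mathcal A-\mathcal T=\mathcal E-\eta\,\mathcal N(\mathcal T)+(\text{a tensor normal to }M),\qquad\mathcal E=\Pi_{\mathcal T}(\mathcal A-\mathcal T).$$

In a sufficiently small fixed neighborhood of $\mathcal T^0$,

$$\|\mathcal T-\mathcal T_\infty\|=O(\|\mathcal E\|+|\tau(\mathcal T)|).\tag{5.2}$$

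To see this, let $\Delta=\mathcal T-\mathcal T_\infty$. Since $\Pi_{\mathcal T_\infty}(\mathcal A-\mathcal T_\infty)=0$, we have

$$\Pi_{\mathcal T}\Delta=-\mathcal E+O(\kappa^2\|\Delta\|).$$

Also $\langle\mathcal N,\Delta\rangle=\tau(\mathcal T)+O(\|\Delta\|^2)$, and the component of $\Delta$ normal to $M$ is $O(\|\Delta\|^2)$. Adding these three components and absorbing the error terms gives (5.2).

For a standard representation (3.5), define

$$h=\eta_0\varepsilon^2,\qquad\zeta=(w_1,\ w_2-\tfrac7{36}\kappa,\ s_3,\ s_4,\ s_5).$$

We take the initial guesses that satisfy

$$\|\zeta\|<\kappa^2,\qquad0<\varepsilon<\eta_0/2,\qquad\|\mathcal E\|<h.\tag{5.3}$$

Such guesses exist. Choose a triangle with $w_1=0$, $w_2=7\kappa/36$ and $\varepsilon<\eta_0/2$. On the standard parameters with $s=0$, consider the equation $\Pi_{\mathcal T^0}\mathcal E=0$. At $(Y,\mu,\mathcal A)=(Y(0,0),0,\mathcal T^0)$, its derivative with respect to $Y$ is $-\partial_YF$. This derivative is injective by the immersion property preceding (3.9), and both spaces have dimension $6d+17$. The implicit function theorem supplies a solution $Y$. For this solution $\mathcal E=0$, because $\Pi_{\mathcal T^0}$ is injective on the range of $\Pi_{\mathcal T}$.

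Every six-term decomposition close to such a guess has a standard representation that depends continuously on it. Thus (5.1) and (5.3) describe a nonempty open set of pairs.

**5.2. One iteration.** Let $C_*$ bound $\|\mathcal X^*\|$ for all small $\kappa,s,W$. We will show that the standard $Y$ remains in the fixed neighborhood and that

$$\|s\|\le\kappa,\qquad\|W\|\le\kappa,\qquad\varepsilon\le\eta_0,\qquad\|\mathcal E\|\le(2+2C_*)h\tag{5.4}$$

at the beginning of every iteration. Note that (5.4) implies $h\le\kappa^6$. Define the deviation from the model by

$$D=\|\mathcal E/h-\mathcal X^*(\kappa,s,W)\|.$$

LEMMA 5.1. *Suppose that (5.4) holds at the beginning of an iteration. Then the iteration is well defined, it changes $Y$ by $O(h)$, and it keeps $Y$ within $O(\kappa)$ of $Y(0,0)$. The new values, marked by $+$, satisfy*

$$D^+\le\rho D+O(\kappa^2),\tag{5.5}$$

$$\zeta^+=(I-h\Gamma)\zeta+O(h(\kappa^2+D)),\qquad\Gamma=\operatorname{diag}(\tfrac{15}{22},\tfrac9{10},\gamma_3,\gamma_4,\gamma_5),\tag{5.6}$$

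$$\log\varepsilon^+=\log\varepsilon-h\big(\tfrac5{12}+O(\kappa+D)\big),\tag{5.7}$$

$$\varphi^+=\varphi+h\big(\tfrac\kappa{24}+O(\|\zeta\|+\kappa^2+D)\big).\tag{5.8}$$

*Proof.* By Lemma 3.4 and (5.2), $\|\mathcal T-\mathcal T_\infty\|=O(\varepsilon^2)$. Therefore $\mathcal T-\mathcal T^\kappa$ and $\mathcal A-\mathcal T$ are $O(\kappa^2)$. Since $\varepsilon^2\le\eta_0\kappa^2$, also

$$\eta=\eta_0+O(\varepsilon^2)=\eta_0(1+O(\kappa^2)).$$

We have $\mu=O(\kappa^2)$. By (3.9), the point $(Y,\mu)$ is then within $O(\kappa^2)$ of the reference point $(Y(\kappa,s),0)$. The projectors and the maps $\xi P_1$, $\sigma P_1$, $\Psi_nP_n$ thus differ from their reference values by $O(\kappa^2)$. In particular, (3.11) gives $P_n\mathcal N=\varepsilon^2(\mathcal G_n+O(\kappa^2))$.

The space $L_n$ is tangent to $M$, so the step (2.1) is

$$\mathcal V=P_n\mathcal E-\eta P_n\mathcal N=P_n\mathcal E-h\mathcal G_n+O(\kappa^2h).$$

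Hence $\mathcal V=O(h)$. The step changes $Y$, $W$ and $\log\varepsilon$ by $O(h)$, and it produces no zero factor. Since $\langle\mathcal N,\mathcal V\rangle=O(\varepsilon^2h)$, the new value of $\mathcal E$ is

$$\Pi_{\mathcal T+\mathcal V}(\mathcal A-\mathcal T-\mathcal V)=\mathcal E-\mathcal V+O(\kappa^2h).$$

All these changes are $O(h)$. The estimates therefore hold for each of the three steps, with the same reference point and the same $h$.

Thus $\mathcal E/h$ follows (4.1) up to $O(\kappa^2)$. It also lies within $O(\kappa^2)$ of the space (3.15), on which the model contracts. During the iteration, $\log h$ and $\mathcal X^*$ change by $O(h)$. This proves (5.5).

The increment in step 1 is $h(\mathcal V_1^*+O(\kappa^2+D))$. Consequently,

$$s^+=s+h\,\sigma(\mathcal V_1^*)+O(h(\kappa^2+D)),\qquad\Xi=I+h\,\xi(\mathcal V_1^*)+O(h(\kappa^2+D)).$$

Write $\xi(\mathcal V_1^*)=gI+B+\vartheta J$, where $B$ is symmetric and traceless. Both $B$ and $\vartheta$ are $O(\kappa)$, so

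$$\Xi(I+W)=(1+hg)(I+W+hB)R_{h\vartheta}+O(h(\kappa^2+D)).$$

By (3.3), the increments of $\log\varepsilon$, $W$ and $\varphi$ are $hg$, $hB$ and $h\vartheta$, up to the same error. Finally, (4.3) gives $g=-\frac5{12}+O(\kappa)$ and, up to $O(\kappa^2)$,

$$B_{11}=-\tfrac{15}{22}w_1,\qquad B_{12}=-\tfrac9{10}\big(w_2-\tfrac7{36}\kappa\big),\qquad\vartheta=\tfrac\kappa{24}+\tfrac35\big(w_2-\tfrac7{36}\kappa\big).$$

These formulas and (4.4) prove (5.6)–(5.8). □

**5.3. All iterations.** The estimates of the preceding lemma preserve its hypothesis.

LEMMA 5.2. *For the pairs given by (5.1) and (5.3), condition (5.4) holds for every $p$. Moreover, $D_p=O(\rho^p+\kappa^2)$ and $\zeta_p=O(\kappa^2)$.*

*Proof.* Condition (5.3) implies (5.4) for $p=0$, and it gives $D_0\le1+C_*$. Suppose that (5.4) holds at all indices less than $p$. By (5.5),

$$D_k\le\rho^k(1+C_*)+O(\kappa^2),\qquad k\le p.$$

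This gives the last inequality of (5.4) at index $p$.

Let $\gamma$ be the smallest diagonal entry of $\Gamma$. By (5.6), there is a constant $C$ such that

$$\|\zeta_{k+1}\|\le(1-\gamma h_k)\|\zeta_k\|+Ch_k(\kappa^2+\rho^k),\qquad k<p.$$

Since $h_k\le\kappa^6$, it follows that

$$\|\zeta_p\|\le\max\{\kappa^2,\ C\kappa^2/\gamma\}+C\kappa^6/(1-\rho).$$

For small $\kappa$, this gives the first two inequalities of (5.4).

By (5.7), the increase of $\log\varepsilon$ in iteration $k$ is at most $O(\kappa^6\rho^k)$. Hence $\varepsilon_p\le2\varepsilon_0<\eta_0$, which completes the induction. □

**5.4. Proof of Theorem 2.2.** By Lemmas 5.1 and 5.2, ALS is well defined. The residual is $O(\kappa^2)$, while the sixth singular value of the mode-3 unfolding of $\mathcal A$ is bounded below independently of $\kappa$. Thus (2.2) holds.

For large $p$ we have $D_p=O(\kappa^2)$, and (5.7) gives

$$\varepsilon_{p+1}^{-2}-\varepsilon_p^{-2}=\eta_0\big(\tfrac56+O(\kappa)\big).$$

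Summing this relation and then using (5.8), we find for all sufficiently large $p$ that

$$h_p=\frac{\frac65+O(\kappa)}p,\qquad\varphi_p=\Big(\frac\kappa{20}+O(\kappa^2)\Big)\log p.\tag{5.9}$$

The constants in (5.9) depend only on $d$, so the coefficient of $\log p$ is positive. In the remaining estimates as $p\to\infty$, constants may also depend on the pair.

For (i), the bound (5.2) gives $\|\mathcal T_{(p)}-\mathcal T_\infty\|=O(\varepsilon_p^2)=O(1/p)$. Truncating the SVD of the mode-3 unfolding of $\mathcal A$ gives a nearest tensor among all tensors whose unfolding has rank at most six. This tensor is within $2\|\mathcal A-\mathcal T^0\|$ of $\mathcal T^0$, so it belongs to $M$. By Lemma 3.1, every tensor in $M$ has rank six. The truncation is therefore an optimal rank-6 approximation. The limit $\mathcal T_\infty$ is not optimal, because by (5.1) the residual decreases along $M$ in the direction $-\mathcal N$.

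For (ii), formula (3.4) shows that $\|z_i\|$ is of exact order $1/\varepsilon_p$, that is, of exact order $\sqrt p$. All the other vectors in (3.5) have lengths of exact order $1$. The normalized factors are Lipschitz functions of $(Y,W,\varphi,\varepsilon)$, as one sees by normalizing $\varepsilon z_i$ in place of $z_i$. These variables change by $O(h_p)=O(1/p)$ in one iteration.

For (iii), formula (3.4) gives

$$\frac{z_i}{\|z_i\|}=\frac{[c_1^0,c_2^0]R_{\varphi_p}\omega_i}{\|[c_1^0,c_2^0]R_{\varphi_p}\omega_i\|}+O(\kappa),\qquad i=1,2,3,$$

with a constant that depends only on $d$. The projection of this vector onto the plane spanned by $c_1^0,c_2^0$ therefore has length at least $1/2$. Its accumulated polar angle differs from $\varphi_p$ by a bounded amount, so (5.9) proves (iii).

The angle tends to infinity while its increments tend to zero. Each of these three columns thus has infinitely many accumulation points. If $U^{(3)}_{(p)}$ converged after sign changes and permutations, its columns would have at most twelve accumulation points in total. □

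## 6. Concluding remarks.

The question in the appendix of [3] has two parts, and their answers differ. The consecutive differences of the normalized factors tend to zero in every well defined run that satisfies (2.2). The factors themselves can nevertheless fail to converge on an open set of tensors and initial guesses. In our examples, a stopping test based on the change in the residual, in the fitted tensor, or in the normalized factors is eventually passed at every positive tolerance.

The result has several limitations. The rotation in (5.9) is very slow, and we have not estimated the admissible size of $\kappa$. The theorem is therefore an obstruction to convergence proofs, and it does not say how often the effect is visible in computations. The limit of the fitted tensors is not optimal, and the examples use $r=6$. In particular, they do not decide the specific $3\times3\times3$ run with $r=2$ reported in [3].

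Two questions remain open. One is the smallest $r$ for which non-convergence occurs on an open set. By [14] and Theorem 2.2, it lies between 2 and 6. The other is whether such an open set exists when the residual tends to its global infimum.
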